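\documentclass{amsart}
\usepackage{amsmath,amssymb,url}
\usepackage{algorithm}
\usepackage{algorithmic}
\title[Small Clusters and Large Weights]{Correlation Clustering with Small Clusters and Large Weights: The Factor Two Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\infl}{infl}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\tee}{\mathcal{T}}
\newcommand{\sizeof}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{abstract}
Puleo and Milenkovic approximated size-bounded correlation clustering
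with large negative weights and asked what can be done when the
positive weights are large instead. We show, under the Unique Games
Conjecture, that the best ratio for a fixed size bound tends to exactly
$2$ as the bound grows. The lower bound needs only constant weights,
and it applies to hard size bounds, to soft ones, and to clustering
with no size bound. It also shows that the known factor $2$ for cutting
a graph into pieces of constant size is optimal, even if the algorithm
may output pieces of size $n^{1-\eps}$. For the weights treated by
Puleo and Milenkovic, we prove a lower bound of $5/4-\eps$ with both the
size bound and the weights constant.
\end{abstract}
\maketitle

\section{Introduction}
In correlation clustering, due to Bansal, Blum, and Chawla~\cite{BBC},
a set of objects must be partitioned on the basis of pairwise evidence.
We use the weighted model of Ailon, Charikar, and Newman~\cite{ACN}.
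Every edge $e$ of a complete graph carries two nonnegative weights. We
pay $w^+_e$ if the partition separates the endpoints of $e$ and $w^-_e$
if it does not, and we wish to minimize the total payment. An instance
is \emph{unweighted} if every pair $(w^+_e,w^-_e)$ is $(1,0)$ or
$(0,1)$. For unweighted instances, the ratio $4$ of Charikar,
Guruswami, and Wirth~\cite{CGW} has been lowered many times, most
recently to just below $4/3$~\cite{AK}. The best lower bound we know of
is $24/23$, under randomized reductions~\cite{clusterLP}.

Puleo and Milenkovic~\cite{PM} added a bound of $K+1$ on the cluster
sizes. A \emph{hard} bound forbids larger clusters. A \emph{soft} bound
charges $\mu_v(\sizeof{C}-K-1)$ to each vertex $v$ of an oversized
cluster $C$, where the penalties $\mu_v\ge0$ are given. They studied
weights satisfying
\begin{equation}\label{eq:neg}
 w^+_e\le 1,\qquad w^-_e\le\tau,\qquad w^+_e+w^-_e\ge1 ,
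\end{equation}
and for a hard bound they obtained ratios running from $6$ at $\tau=1$
to about $6.275$ as $\tau\to\infty$. In the unweighted case, Ma et
al.~\cite{Ma} have since reached $1.7537+\eps$. As $\tau\to\infty$ the
model includes cluster deletion, for which no ratio below $2$ is
possible under the Unique Games Conjecture~\cite{AKV,CX}. That result
bounds neither the weights nor the cluster sizes by a constant.

The method of \cite{PM} does not extend to the mirror image of
\eqref{eq:neg}, namely
\begin{equation}\label{eq:pos}
 w^+_e\le\omega,\qquad w^-_e\le1,\qquad w^+_e+w^-_e\ge1
\end{equation}
with $\omega$ large. Puleo and Milenkovic asked whether a constant ratio
is possible here, and suggested that it is not, by analogy with
balanced graph partitioning~\cite{AR}. They also pointed out the flaw
in the analogy: a clustering may have any number of parts.

The partitioning problem with this freedom is
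\textsc{$k$-Edge Separator}, in which one deletes as few edges as
possible so that every component has at most $k$ vertices.
Lee~\cite{Lee} gave an $O(\log k)$-approximation, and when $k$ is part
of the input, a constant ratio would refute the Small Set Expansion
Hypothesis~\cite{RST}. For fixed $k$, however, Gupta, Lee, Li,
Manurangsi, and W{\l}odarczyk~\cite{GLLMW} gave a $2$-approximation in
time $n^{k+O(1)}$ and a $(2+\eps)$-approximation in time
$2^{O(k\log(k/\eps))}n^{O(1)}$. They proved APX-hardness for $k=3$, and
we know of no stronger lower bound for any fixed $k$. Their second
algorithm can be obtained from uniform metric labeling~\cite{KT}, where
the factor $2$ is optimal under the Unique Games
Conjecture~\cite{MNRS}. This hardness does not transfer, because the
good solutions in that reduction have parts of linear size.

\section{Our Contributions}
We prove two lower bounds, both under the Unique Games
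Conjecture~\cite{Khot}. (A proof of the conjecture has been announced
in~\cite{UGT}; we keep it as a hypothesis.) The main one is
Theorem~\ref{thm:main}. For every $\eps>0$ there is a constant $k$ such
that, given an integer $B$ and an $n$-vertex graph of maximum degree at
most $k$, it is NP-hard to tell which of the following holds:
\begin{itemize}
\item some partition into parts of size at most $k$ cuts at most $B$
edges, or
\item every partition into parts of size at most $n^{1-\eps}$ cuts at
least $(2-\eps)B$ edges.
\end{itemize}
Thus the factor $2$ of \cite{GLLMW} is optimal. It follows
(Corollary~\ref{cor:cc}) that clustering under \eqref{eq:pos} is hard
to approximate within $2-\eps$ for constant $K$ and $\omega$, whatever
the penalties. The same factor follows for edge deletion to bounded
treewidth (Corollary~\ref{cor:minor}).

For a fixed hard bound this is tight. A known rounding procedure gives
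ratio $2$ for arbitrary weights, and in Section~\ref{sec:alg} we adjust
it to give $2-1/(2(K+1)^2)$. Hence the best ratio is below $2$ for each
$K$ and tends to $2$ as $K\to\infty$.

The second lower bound, Theorem~\ref{thm:54}, concerns the weights
\eqref{eq:neg}. There, ratio $5/4-\eps$ is hard to achieve for constant
$K$ and $\tau$. We do not have a matching algorithm in this case.
Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & earlier hardness & new hardness & algorithm\\\hline
\textsc{$k$-Edge Separator} & APX-hard & $2-\eps$ & $2$\\
large positive weights \eqref{eq:pos} & $24/23-\eps$ & $2-\eps$ & $2$\\
large negative weights \eqref{eq:neg} & $24/23-\eps$ & $5/4-\eps$ & $2$
\end{tabular}
\vspace{0.1in}
\caption{Ratios when the weights and the hard size bound are large
constants. The entries $24/23-\eps$ were proved for the unweighted
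problem without a size bound.}
\label{tab}
\end{table}

The main construction starts from a fact about sampling positions in a
string. Suppose that a window of length $r$ slides along the string and
must always point to one of the positions it covers. With a clock that
counts modulo $r$, the pointer need only move once every $r$ steps.
Without a clock, pointing to the smallest entry of a random string
moves the pointer at rate $2/(r+1)$~\cite{SWA}. This cannot be improved,
since on a cyclic string of length $r+1$ the pointer must move at least
twice; we take this cycle argument from Kille et al.~\cite{Kille}.

We build a graph of windows in which a clock can be read only by
solving a unique game. The clock is a cyclically shifted long code, as
in Svensson's work on vertex deletion~\cite{Svensson}, and we decode it
with Friedgut's theorem, as in~\cite{CKKRS}. The new difficulty is that
the windows must meet three requirements at once. Each symbol must lie
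in boundedly many windows, so that the parts are small. The windows must
close up into cycles of length $r+1$. Finally, the windows on such a
cycle must be unable to agree on a label, although any two of them
share all but one symbol. We achieve this by taking the symbols to be
random corners of a cube in a high-dimensional product of graphs.

\section{A Sliding-Window Construction}\label{sec:main}
A \emph{unique game} consists of a bipartite graph $\Gamma$, a label
set $[R]$, and for each edge a bijection between the labels of its two
endpoints. The $R$ pairs matched by the bijection are the
\emph{satisfying pairs} of the edge. The value $\val(\Gamma)$ is the
largest fraction of edges satisfied by a labeling of the vertices.

\begin{assumption}[Unique Games Conjecture]\label{ugc}
For every $\eta>0$ there is an $R$ for which it is NP-hard to
distinguish $\val(\Gamma)\ge1-\eta$ from $\val(\Gamma)\le\eta$.
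\end{assumption}

Replacing each vertex by an expander of equality constraints bounds the
degree, and it changes $1-\val(\Gamma)$ by at most an absolute constant
factor~\cite[Section~4]{Dinur}. The same is true of then discarding
loops and subdividing every edge. This gives the following standard
form of the assumption.

\begin{observation}\label{obs:ug}
Under Assumption~\ref{ugc}, there are absolute constants $d\ge18$ and
$\sigma>0$ with the following property. For every $\eta>0$ there is an
$R$ for which it is NP-hard to distinguish $\val(\Gamma)\ge1-\eta$ from
$\val(\Gamma)\le1-\sigma$, where $\Gamma$ is simple and bipartite with
all degrees between $1$ and $d$.
\end{observation}

We use four further known results. For a real function $g$ on a product
space, $g=\sum_S g_S$ denotes the orthogonal (Efron--Stein)
decomposition, and the degree of $g$ is the largest $\sizeof S$ with
$g_S\ne0$. Norms are taken with respect to the uniform probability
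measure.
\begin{itemize}
\item \emph{Parallel repetition}~\cite{Rao,DSt}. Consider a two-player
game in which the questions and the first player's answer determine the
only accepted answer of the second. If its value is at most $1-\beta$,
then its $t$-fold repetition has value at most $(1-\beta^2/16)^t$.
\item \emph{Expanders}~\cite{LPS}. In time polynomial in $m_0$ one can
construct a simple $18$-regular graph with at least $m_0$ edges whose
random walk has second largest eigenvalue at most $1/2$.
\item \emph{Hypercontractivity}~\cite[Chapter~10]{OD}. For each $r$
there is a $C_r$ such that $\norm g_4\le C_r^{\,j}\norm g_2$ for every
function $g$ of degree at most $j$ on a power of $\zz_r$.
\item \emph{The Loomis--Whitney inequality}~\cite{LW}. Let
$a_0,\dots,a_r$ be independent uniform elements of a finite set. If the
event $E_i$ is determined by the variables other than $a_i$, then
$\Pr[E_0\cap\dots\cap E_r]\le\prod_i\Pr[E_i]^{1/r}$.
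\end{itemize}

We also need Friedgut's junta theorem~\cite{Friedgut} for functions
with an arbitrary range. The usual proof applies, and we include it.
For a function $F$ on $\zz_r^\Sigma$ and $s\in\Sigma$, let $\Inf_s(F)$
be the probability that $F$ changes when coordinate $s$ of a uniform
point is resampled.

\begin{lemma}\label{lem:junta}
For all $r\ge2$ and $I,\zeta>0$ there is an integer $L=L(r,I,\zeta)\ge1$
such that the following holds for every finite set $\Sigma$. If $F$ is a
function on $\zz_r^\Sigma$ with $\sum_s\Inf_s(F)\le I$, then there is a
function $f$ that depends on at most $L$ coordinates, takes only values
taken by $F$, and satisfies $\Pr[F\ne f]\le\zeta$.
\end{lemma}
\begin{proof}
Let $J=\{s:\Inf_s(F)\ge\kappa\}$, so that $\sizeof J\le I/\kappa$. Let
$x$ be uniform, and obtain $x'$ by resampling all coordinates outside
$J$. For a $\pm1$-valued function $\chi$ on the range of $F$, put
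$g=\chi\circ F$ and $D_sg=\sum_{S\ni s}g_S$. Since $D_sg$ is $g$ minus
its average over coordinate $s$, we have
\[ \norm{D_sg}_2^2\le2\Inf_s(F),\qquad
   \norm{D_sg}_{4/3}^2\le4\Inf_s(F)^{3/2}. \]
Let $h_s$ be the part of $D_sg$ of degree at most $j$. By H\"older's
inequality and hypercontractivity,
$\norm{h_s}_2^2=\langle h_s,D_sg\rangle\le
C_r^{\,j}\norm{h_s}_2\norm{D_sg}_{4/3}$. Therefore
\begin{align*}
2\Pr[g(x)\ne g(x')]=\sum_{S\not\subseteq J}\norm{g_S}_2^2
&\le\frac1j\sum_s\norm{D_sg}_2^2+\sum_{s\notin J}\norm{h_s}_2^2\\
&\le\frac{2I}{j}+4C_r^{2j}I\sqrt\kappa .
\end{align*}
Choose $j$ and then $\kappa$ so that this is at most $\zeta$. Averaging
over a uniformly random $\chi$ gives $\Pr[F(x)\ne F(x')]\le\zeta$. The
best fixed choice of the coordinates of $x'$ outside $J$ now defines
$f$.
\end{proof}

\textbf{Cubes and windows.} Fix integers $r\ge2$ and $t\ge1$, a game
$\Gamma$ as in Observation~\ref{obs:ug}, and an expander $X$ as above
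with $m$ edges. A \emph{cube} is a tuple of edges
\[ c=(c_1,\dots,c_{2t})\in E(\Gamma)^t\times E(X)^t. \]
A \emph{corner} of $c$ is a $2t$-tuple of vertices whose $i$th entry is
an endpoint of $c_i$. Each cube has $4^t$ corners, and each corner
belongs to at most $d^{2t}$ cubes.

A \emph{window} is a sequence $W=(a_0,\dots,a_{r-1})$ of corners of a
common cube, with repetitions allowed. The window does not record the
cube: in a coordinate where all its corners agree, it shows a vertex
rather than an edge. To draw a \emph{random window}, choose a cube
uniformly and then $r$ of its corners independently and uniformly.

Let $\Sigma=[R]^t$. A \emph{thread} of $c$ is a choice of one
satisfying pair for each of $c_1,\dots,c_t$, and $\Lambda(c)$ is the
set of threads. A thread $\ell$ labels the first $t$ entries of each
corner $a$ of $c$, which gives an element $\ell(a)\in\Sigma$. Since the
game is unique, $\ell\mapsto\ell(a)$ is a bijection from $\Lambda(c)$
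to $\Sigma$. For a window $W$ in $c$, we write $\ell(W)$ for the value
of $\ell$ at the first corner of $W$.

\textbf{The graph.} We first define a multigraph $H_0$. Its vertices
are the pairs $(W,x)$, where $W$ is a window and $x\in\zz_r^\Sigma$.
For a window $W$ in a cube $c$ and $\phi\in\zz_r^{\Lambda(c)}$, let
$[W,\phi]$ denote the vertex $(W,x)$ with $x_{\ell(W)}=\phi(\ell)$ for
all $\ell\in\Lambda(c)$. A \emph{step} is a tuple
$(c,a_0,\dots,a_r,\phi)$, where $a_0,\dots,a_r$ are corners of $c$ and
$\phi\in\zz_r^{\Lambda(c)}$. Its \emph{tail} and \emph{head} are
\[ [(a_0,\dots,a_{r-1}),\phi]\qquad\text{and}\qquad
   [(a_1,\dots,a_r),\phi-1], \]
where $1$ is subtracted from every entry of $\phi$. For each step, with
tail $(W,x)$, we add to $H_0$
\begin{itemize}
\item $r^3$ parallel edges joining the tail to the head, and
\item one edge joining $(W,x)$ to $(W,x')$ for each $x'$ that differs
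from $x$ in exactly one coordinate.
\end{itemize}
For a uniformly random step, the tail and the head are each distributed
as $(W,x)$ with $W$ a random window and $x$ independent and uniform.

We regard a partition of $V(H_0)$ as the function $F$ that sends each
vertex to its part, and we write $F_W(x)=F(W,x)$. Let $\sh(F)$ be the
fraction of steps whose tail and head receive different values, and let
$\infl(F)=\ex_W\sum_s\Inf_s(F_W)$. If $M$ is the number of steps, then
the number of edges cut by $F$ is exactly
\begin{equation}\label{eq:cut}
 r^3M\left(\sh(F)+\frac{\infl(F)}{r^2}\right).
\end{equation}

Let $H$ be the simple graph obtained by subdividing every edge of $H_0$
once, and let $n=\sizeof{V(H)}$. Every vertex of $H_0$ is the tail of at
least one step, and it is the tail or head of at most $2d^{2t}4^t$
steps. Hence there is a constant $C\ge1$, depending only on $r$, $t$, and
$R$, such that $H$ has maximum degree at most $C$ and
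\begin{equation}\label{eq:size}
 n\le CM,\qquad n\le C\sizeof{E(\Gamma)}^tm^t .
\end{equation}

A good labeling supplies the clock.

\begin{lemma}\label{lem:yes}
If $\val(\Gamma)\ge1-1/(tr^2)$, then $H_0$ has a partition that cuts at
most $r(r+2)M$ edges and whose parts have size at most
$d^{2t}4^{tr}r^{\sizeof\Sigma}$.
\end{lemma}
\begin{proof}
Let $\lambda$ be an optimal labeling. For a corner $a$, let
$\lambda(a)\in\Sigma$ list the labels of its first $t$ entries.
Identifying $\zz_r$ with $\{0,\dots,r-1\}$, define
\[ F((a_0,\dots,a_{r-1}),x)=a_j,\qquad\text{where } j=x_{\lambda(a_0)} . \]
The parts are indexed by corners. A corner occurs in at most
$d^{2t}4^{tr}$ windows, which gives the bound on their size. Each $F_W$
depends on one coordinate, so $\infl(F)\le1$.

Consider a random step $(c,a_0,\dots,a_r,\phi)$. With probability at
least $1-1/r^2$, the labeling satisfies all of $c_1,\dots,c_t$, and then
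some thread $\ell$ has $\ell(a)=\lambda(a)$ at every corner $a$ of $c$.
Put $j=\phi(\ell)$. The tail is sent to $a_j$. If $j\ne0$, the head is
sent to entry number $j-1$ of $(a_1,\dots,a_r)$, counting from zero,
which is again $a_j$. Thus $\sh(F)\le1/r+1/r^2$, and \eqref{eq:cut}
completes the proof.
\end{proof}

For the converse we arrange windows in cycles. A \emph{ring} is a cube
$c$ together with corners $a_0,\dots,a_r$, indexed modulo $r+1$. Its
windows are $W_i=(a_i,\dots,a_{i+r-1})$ for $0\le i\le r$. Random rings
are uniform. Since $W_i$ omits $a_{i-1}$, the Loomis--Whitney inequality
gives the following.

\begin{observation}\label{obs:lw}
Fix a cube $c$ and a set $A$ of windows, and let $p$ be the probability
that a random window in $c$ belongs to $A$. Then all the windows of a
random ring in $c$ belong to $A$ with probability at most $p^{1+1/r}$.
\end{observation}

The next two lemmas show that the windows of a ring can rarely agree on
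a thread, and can rarely agree on a small part.

\begin{lemma}\label{lem:thread}
Suppose that $\val(\Gamma)\le1-\sigma$ and that each window $W$ is given
a set $J_W\subseteq\Sigma$ of size at most $L$. Say that a window $W$ in
$c$ \emph{watches} a thread $\ell$ of $c$ if $\ell(W)\in J_W$. The
probability that some thread is watched by all the windows of a random
ring is at most $L(L\nu^t)^{1/r}$, where $\nu=1-\sigma^2/4^{r+2}$.
\end{lemma}
\begin{proof}
Consider the following game. Alice receives a uniform edge of $\Gamma$
and answers with a satisfying pair. Bob receives $r$ independent uniform
endpoints of that edge and answers with a label. They win if his answer
is her label for the first of his vertices.

Bob's answers to the questions $(v,\dots,v)$ form a labeling of
$\Gamma$, which violates at least a $\sigma$ fraction of the edges. On a
violated edge, Alice's pair disagrees with this labeling at some
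endpoint $v$, and Bob is asked $(v,\dots,v)$ with probability $2^{-r}$.
The game therefore has value at most $1-\sigma2^{-r}$, and its $t$-fold
repetition has value at most $\nu^t$.

The questions in the repeated game are the $\Gamma$-coordinates of a
random cube $c$ and of a random window $W$ in $c$. The $X$-coordinates
are independent of these, so the players can draw them from shared
randomness. Let $p_\ell(c)=\Pr[W\text{ watches }\ell\mid c]$. Let Alice
answer with a thread maximizing $p_\ell(c)$, and let Bob answer with a
uniform element of $J_W$ if there is one. They win with probability at
least $\ex_c\max_\ell p_\ell(c)/L$, so
$\ex_c\max_\ell p_\ell(c)\le L\nu^t$. Also $\sum_\ell p_\ell(c)\le L$.
By Observation~\ref{obs:lw} and concavity, the probability in the
statement is at most
\[ \ex_c\sum_\ell p_\ell(c)^{1+1/r}
 \le L\,\ex_c\bigl(\max_\ell p_\ell(c)\bigr)^{1/r}
 \le L(L\nu^t)^{1/r}.\qedhere \]
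\end{proof}

\begin{lemma}\label{lem:part}
Let $A_1,A_2,\dots$ be sets of at most $N$ windows each, and suppose
that every window belongs to at most $L'$ of them. For a real number
$j\in[0,t]$, put
\[ \rho=1-2^{-r-1},\qquad \theta=\rho^j+\frac{(2d)^tN}{m^{t-j}} . \]
The probability that some $A_i$ contains all the windows of a random
ring is at most $L'\theta^{1/r}$.
\end{lemma}
\begin{proof}
For a set $A$ of at most $N$ windows, let $p_A(c)=\Pr[W\in A\mid c]$.
We claim that
\begin{equation}\label{eq:second}
 \ex_c\,p_A(c)^2\le\theta\Pr[W\in A].
\end{equation}
Given this, H\"older's inequality yields
\[ \ex\,p_A^{1+1/r}\le(\ex\,p_A)^{1-1/r}(\ex\,p_A^2)^{1/r}
   \le\theta^{1/r}\Pr[W\in A], \]
and the lemma follows from Observation~\ref{obs:lw} by summing over the
sets $A_i$.

To prove \eqref{eq:second}, write $c=(c',c'')$ and $W=(W',W'')$ for the
$\Gamma$-coordinates and the $X$-coordinates. The pairs $(c',W')$ and
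$(c'',W'')$ are independent. For a fixed $W'$, let
\[ A''=\{W'':(W',W'')\in A\},\qquad q(c'')=\Pr[W''\in A''\mid c'']. \]
Then $p_A(c)$ is the average of $q(c'')$ over $W'$ given $c'$. By
convexity it suffices to show that $\norm q_2^2\le\theta\Pr[W''\in A'']$
for every $W'$.

Let $T$ be the Markov operator on $E(X)$ that draws $r$ independent
endpoints of the current edge and then resamples the edge conditioned on
them. Unless the endpoints all coincide, they determine the edge. Thus
$T=(1-2^{1-r})\mathrm{Id}+2^{1-r}T_1$, where $T_1$ moves to a random
endpoint and then to a random edge at that endpoint. The nonzero
eigenvalues of $T_1$ are those of the lazy random walk on $X$, so on
functions of mean zero its eigenvalues lie in $[0,3/4]$. Those of $T$
therefore lie in $[0,\rho]$, and
\[ \langle q,T^{\otimes t}q\rangle\le
   \sum_{S\subseteq[t]}\rho^{\sizeof S}\norm{q_S}_2^2 . \]
The function $q$ is nonzero on at most $Nd^t$ points of $E(X)^t$. The
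Cauchy--Schwarz inequality, applied with the coordinates in $S$ fixed,
gives
\[ \norm{q_S}_2^2\le\bigl\lVert\ex[q\mid c''_S]\bigr\rVert_2^2
   \le\frac{Nd^t}{m^{t-\sizeof S}}\norm q_2^2 . \]
Using this for the at most $2^t$ sets with $\sizeof S<j$, we obtain
$\langle q,T^{\otimes t}q\rangle\le\theta\norm q_2^2$. Finally,
\[ \norm q_2^2=\ex\bigl[\mathbf 1_{A''}(W'')\,\ex[q(c'')\mid W'']\bigr]
 \le\Pr[W''\in A'']^{1/2}\langle q,T^{\otimes t}q\rangle^{1/2}, \]
and the last two inequalities give the required bound on $\norm q_2^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ugc}, for every $\eps\in(0,1)$ there is an integer
$k$ with the following property. Given a simple graph $H$ with $n$
vertices and maximum degree at most $k$, and an integer $B\ge n/k$, it
is NP-hard to distinguish between these cases:
\begin{enumerate}
\item[(a)] some partition of $V(H)$ into parts of size at most $k$ cuts
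at most $B$ edges;
\item[(b)] every partition of $V(H)$ into parts of size at most
$n^{1-\eps}$ cuts at least $(2-\eps)B$ edges.
\end{enumerate}
One may require $n$ to exceed any given constant.
\end{theorem}
\begin{proof}
The order in which the parameters are chosen matters, since $t$ must not
depend on $R$. Put
\[ r=\lceil8/\eps\rceil,\qquad \zeta=\frac1{4(r+1)(r+2)},\qquad
   L=L(r,2r/\zeta,\zeta). \]
The numbers $\nu,\rho<1$ depend only on $r$, so we may choose $t$ with
\begin{equation}\label{eq:t}
 L(L\nu^t)^{1/r}\le\zeta,\qquad
 r^L\bigl(2\rho^{\eps t/2}\bigr)^{1/r}\le\zeta .
\end{equation}
Now apply Observation~\ref{obs:ug} with $\eta=1/(tr^2)$. This fixes $R$
and hence $C$. Given a game $\Gamma$, take an expander with
$m\ge2(2Cd\sizeof{E(\Gamma)})^{2/\eps}$ edges, increasing $m$ if $n$ is
required to be larger. Construct $H$ and put $B=r(r+2)M$. This takes
polynomial time. For $N=n^{1-\eps}$ and $j=\eps t/2$,
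inequality~\eqref{eq:size} shows that the quantity $\theta$ of
Lemma~\ref{lem:part} satisfies
\begin{equation}\label{eq:theta}
 \theta\le\rho^{\eps t/2}+C(2d\sizeof{E(\Gamma)})^tm^{-\eps t/2}
 \le2\rho^{\eps t/2}.
\end{equation}
Let $k=\lceil C+1\rceil d^{2t}4^{tr}r^{\sizeof\Sigma}$. Then $H$ has
maximum degree at most $k$, and $B\ge M\ge n/k$.

\smallskip
\textbf{Case 1:} \textit{$\val(\Gamma)\ge1-\eta$.} Take the partition of
Lemma~\ref{lem:yes}, and put each subdivision vertex in the part of one
of its two neighbors. The number of cut edges is unchanged, and each
part grows by a factor of at most $C+1$. Thus (a) holds.

\smallskip
\textbf{Case 2:} \textit{$\val(\Gamma)\le1-\sigma$.} Take a partition of
$V(H)$ into parts of size at most $N$, and let $F$ be its restriction to
$V(H_0)$. The partition cuts at least as many edges of $H$ as $F$ cuts
in $H_0$. We will show that
\begin{equation}\label{eq:goal}
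 \sh(F)+\frac{\infl(F)}{r^2}\ge\frac2{r+2}.
\end{equation}
By \eqref{eq:cut}, the number of cut edges is then at least
$2r^2B/(r+2)^2\ge(2-\eps)B$, which is (b). We may assume that
$\infl(F)\le2r$, since otherwise \eqref{eq:goal} is immediate.

\textbf{Passing to few coordinates.} By Markov's inequality, a random
window has $\sum_s\Inf_s(F_W)>2r/\zeta$ with probability at most
$\zeta$. For such a window, let $J_W=\emptyset$ and let $f_W$ be the
constant function $F_W(0)$. For every other window, let $f_W$ be given
by Lemma~\ref{lem:junta}, and let $J_W$ be the set of at most $L$
coordinates on which it depends. Put $f(W,x)=f_W(x)$. At the tail of a
random step, $f$ and $F$ differ with probability at most $2\zeta$, and
the same holds at the head. Hence
\begin{equation}\label{eq:close}
 \sh(F)\ge\sh(f)-4\zeta .
\end{equation}

\textbf{Most rings are good.} Call a ring \emph{good} if
\begin{enumerate}
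\item[(i)] no thread is watched by all of $W_0,\dots,W_r$, and
\item[(ii)] no part is a value of all of $f_{W_0},\dots,f_{W_r}$.
\end{enumerate}
By Lemma~\ref{lem:thread} and \eqref{eq:t}, condition (i) fails with
probability at most $\zeta$. For a part $P$, let $A_P$ be the set of
windows $W$ such that $P$ is a value of $f_W$. Each such $W$ has a
vertex $(W,x)$ in $P$, so $\sizeof{A_P}\le N$. Each $f_W$ takes at most
$r^L$ values. By Lemma~\ref{lem:part}, \eqref{eq:t}, and
\eqref{eq:theta}, condition (ii) also fails with probability at most
$\zeta$.

\textbf{A good ring is cut twice.} Draw a random ring
$(c,a_0,\dots,a_r)$. For each thread $\ell$ of $c$, let $i(\ell)$ be the
least index $i$ such that $W_i$ does not watch $\ell$, or $0$ if there is
none. Draw $\psi\in\zz_r^{\Lambda(c)}$ uniformly, and define
$\phi_0,\dots,\phi_r$, indexed modulo $r+1$, by
\[ \phi_{i(\ell)+h}(\ell)=\psi(\ell)-h\qquad(0\le h\le r). \]
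Given the ring, each $\phi_i$ is a translate of $\psi$ and so is
uniform. Consequently each of the tuples
\[ e_i=(c,a_i,\dots,a_{i+r},\phi_i)\qquad(0\le i\le r) \]
is a uniformly random step.

The head of $e_{i-1}$ is $[W_i,\phi_{i-1}-1]$, and the tail of $e_i$ is
$[W_i,\phi_i]$. These two vertices differ only in coordinates
$\ell(W_i)$ with $i(\ell)=i$. Suppose that the ring is good. By (i), none
of these coordinates lies in $J_{W_i}$, so $f$ takes the same value $P_i$
at both vertices. Thus $f$ sends the tail of $e_i$ to $P_i$ and its head
to $P_{i+1}$. By (ii), the cyclic sequence $P_0,\dots,P_r$ is not
constant, so it changes at least twice. Taking expectations gives
\[ (r+1)\sh(f)\ge2(1-2\zeta). \]
Together with \eqref{eq:close}, this yields
$\sh(F)\ge2/(r+1)-8\zeta=2/(r+2)$, which proves \eqref{eq:goal}.
\end{proof}

We now return to correlation clustering.

\begin{corollary}\label{cor:cc}
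Under Assumption~\ref{ugc}, for every $\eps>0$ there are integers
$\omega$ and $K_0$ such that, for every $K\ge K_0$, correlation
clustering with all weight pairs in $\{(\omega,0),(0,1)\}$ is NP-hard to
approximate within $2-\eps$. This holds for the hard bound $K+1$, and for
the soft bound with any penalties, including $\mu_v=0$.
\end{corollary}
\begin{proof}
We may assume $\eps<1$. Apply Theorem~\ref{thm:main} with
$\delta=\eps/4$ in place of $\eps$. Put $K_0=k-1$ and
$\omega=\lceil k^2/\delta\rceil$. Give the edges of $H$ the weights
$(\omega,0)$ and all other pairs the weights $(0,1)$.

In case (a), the given partition obeys the size bound and costs at most
$\omega B+nk\le(1+\delta)\omega B$.

In case (b), ignore the size bound and the penalties, and consider any
clustering of cost at most $2\omega B$. Suppose that $b$ vertices lie in
clusters of size more than $n^{1-\delta}$. Counting non-edges inside
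these clusters gives $b(n^{1-\delta}-k-1)/2\le2\omega B$. Hence
$kb\le\delta B$ once $n$ exceeds a constant. Breaking these clusters into
singletons cuts at most $kb$ further edges of $H$, after which (b)
applies. The original clustering therefore cuts at least $(2-2\delta)B$
edges and costs at least $(2-2\delta)\omega B$. Finally,
$(2-2\delta)/(1+\delta)>2-\eps$.
\end{proof}

The large parts allowed in (b) give one more application. On graphs of
bounded degree, edge deletion to a minor-closed class of bounded
treewidth has a $(3+\eps)$-approximation, and it is APX-hard for a
suitable class~\cite{GLLMW}.

\begin{corollary}\label{cor:minor}
Under Assumption~\ref{ugc}, for every $\eps>0$ there is a $k$ with the
following property. Let $\mathcal H$ be a proper minor-closed class that
contains every graph whose components have at most $k$ vertices, such as
the class of graphs of treewidth at most $k$. Then minimum edge deletion
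to $\mathcal H$ is NP-hard to approximate within $2-\eps$, even on graphs
of maximum degree at most $k$.
\end{corollary}
\begin{proof}
We may assume $\eps<1$. Apply Theorem~\ref{thm:main} with $\eps/2$. In
case (a), $B$ deletions suffice. Every $h$-vertex graph in $\mathcal H$
has a balanced vertex separator of size $O(\sqrt h)$~\cite{AST}. Applied
recursively, this splits any subgraph of $H$ that lies in $\mathcal H$
into components of size at most $N=n^{1-\eps/2}$, at the cost of
$O(kn/\sqrt N)=o(B)$ edges. In case (b), therefore, at least
$(2-\eps/2-o(1))B$ deletions are needed.
\end{proof}

\section{A Covering Construction}\label{sec:neg}
Under \eqref{eq:neg} we have no heavy positive edges, and we let the
negative edges enforce the choice of a label instead. We build large
cliques that compete for shared vertices. A good labeling lets the
cliques absorb almost all of these vertices, while otherwise about a
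quarter are left over. Vertices shared between cliques also appear in
the reduction of~\cite{clusterLP}, and the use of intersecting families
follows the vertex cover reductions of~\cite{DS,KR}.

Write $\Pr_p(\ff)$ for the probability that a family $\ff$ of subsets of
$[R]$ contains a random set that includes each element independently
with probability $p$. A family \emph{depends on} $J$ if the membership
of a set is determined by its intersection with $J$. The following is a
weak form of the principle of Dinur and Friedgut~\cite{DF} that
intersecting families are nearly contained in juntas.

\begin{lemma}\label{lem:int}
For every $\delta\in(0,1/8]$ there is an integer $L\ge1$ such that the
following holds with $p=1/2-\delta$ and any $R$. If every two members of
$\ff$, equal or not, intersect, then there is a family $\tee$ that
depends on at most $L$ elements and satisfies
$\Pr_p(\ff\setminus\tee)\le\delta$ and $\Pr_p(\tee)\le1/2+2\delta$.
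\end{lemma}
\begin{proof}
We may assume that $\ff$ is closed under taking supersets. It contains
no complementary pair, so $\Pr_q(\ff)\le1/2$ for all $q\le1/2$. By
Russo's formula and the mean value theorem, its total influence is at
most $1/\delta$ at some $q\in[p,1/2]$. By the biased form of Friedgut's
theorem~\cite{Friedgut,DS}, there is then a set $J$, of size bounded in
terms of $\delta$, and a family depending on $J$ that differs from $\ff$
with $\Pr_q$-probability at most $\delta^2$.

Let $h$ be the conditional $\Pr_q$-probability of $\ff$ given the
intersection with $J$. Then $\ex_q\min\{h,1-h\}\le\delta^2$. It follows
that $\Pr_q[\delta<h\le1/2]\le\delta$ and
$\Pr_q[h>1/2]\le1/2+\delta^2$. The family $\tee=\{h>\delta\}$ is closed
under taking supersets, so $\Pr_p(\tee)\le\Pr_q(\tee)\le1/2+2\delta$.
Lowering $q$ to $p$ cannot increase the conditional probabilities of
$\ff$, so $\Pr_p(\ff\setminus\tee)\le\delta$.
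\end{proof}

\begin{theorem}\label{thm:54}
Under Assumption~\ref{ugc}, for every $\eps>0$ there is an integer
$\Delta$ such that, for all $\tau,K\ge\Delta$, correlation clustering
with all weight pairs in $\{(1,0),(0,\tau)\}$ is NP-hard to approximate
within $5/4-\eps$. This holds for the hard bound $K+1$, and for the soft
bound with any penalties.
\end{theorem}
\begin{proof}
Let $\delta\le1/8$ be the reciprocal of a large integer, and take $p$
and $L$ from Lemma~\ref{lem:int}. By Observation~\ref{obs:ug} and
parallel repetition, there are constants $R$ and $D$ for which it is
NP-hard to distinguish $\val(\Gamma)\ge1-\delta$ from
$\val(\Gamma)\le\delta/L^2$, where $\Gamma$ is simple with all degrees
between $1$ and $D$.

For an edge $uv$ of $\Gamma$, consider assigning each of its $R$
satisfying pairs independently to $u$, to $v$, or to neither, with
probabilities $p$, $p$, and $2\delta$. Create $M=(2/\delta)^R$ vertices,
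called the \emph{items} of $uv$, that represent the outcomes in
proportion to their probabilities. The \emph{signature at $u$} of an
item is the set of labels of $u$ in the pairs assigned to $u$. For a
uniform item of $uv$, it is distributed according to $\Pr_p$. Let
$N=M\sizeof{E(\Gamma)}$ be the number of items. For each vertex $u$ of
$\Gamma$, create also a \emph{core} of $Q=DM/\delta$ vertices. The
following pairs are \emph{positive} and have weights $(1,0)$:
\begin{itemize}
\item two vertices of the same core, or two items of the same edge;
\item a vertex of the core of $u$ and an item of an edge at $u$;
\item items of two different edges at $u$ whose signatures at $u$
intersect.
\end{itemize}
All other pairs are \emph{negative} and have weights $(0,\tau)$. There
are $2QN$ positive pairs between cores and items, and at most
$DMN=\delta QN$ positive pairs of items.

Every vertex lies in at most $\Delta=2Q+2DM$ positive pairs. If a
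cluster contains a negative pair, making one of its endpoints a singleton
does not increase the cost, since $\tau\ge\Delta$. We may thus consider
only partitions into positive cliques. These obey the size bound, since
$K\ge\Delta$.

\smallskip
\textbf{Case 1:} \textit{$\val(\Gamma)\ge1-\delta$.} Let $\lambda$ be an
optimal labeling. Cluster the core of $u$ with those items of satisfied
edges at $u$ whose signature at $u$ contains $\lambda(u)$, and make the
remaining items singletons. These clusters are cliques. They are
disjoint, because an item of a satisfied edge $uv$ joins the endpoint to
which it assigns the pair $(\lambda(u),\lambda(v))$. At least
$(1-3\delta)N$ items join a core, so the cost is at most
$(1+4\delta)QN$.

\smallskip
\textbf{Case 2:} \textit{$\val(\Gamma)\le\delta/L^2$.} Take any partition
into positive cliques. Among the clusters that meet the core of $u$,
choose one with the most items, and let $C_u$ be its set of items. No
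cluster meets two cores, so the sets $C_u$ are disjoint. The cost is
therefore at least $2QN-Q\sizeof{\bigcup_uC_u}$.

Let $\ff_u$ consist of the signatures at $u$ that occur in $C_u$ on at
least two different edges. Any two members of $\ff_u$ can be realized on
different edges, so they intersect. Lemma~\ref{lem:int} gives a family
$\tee_u$ that depends on a set $J_u$ of at most $L$ labels. We count the
items of $\bigcup_uC_u$ in four groups.
\begin{itemize}
\item At most $M$ items of $C_u$ have a signature at $u$ outside $\ff_u$,
since each such signature occurs on only one edge. A spanning forest of
$\Gamma$ can be satisfied, so
$\sizeof{V(\Gamma)}\le2\delta\sizeof{E(\Gamma)}$. These items number at
most $2\delta N$ in all.
\item At most $2\delta N$ items have a signature in
$\ff_u\setminus\tee_u$ at one of their two endpoints $u$.
\item Call $uv$ \emph{linked} if it has a satisfying pair in
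$J_u\times J_v$. Choosing labels at random from the sets $J_u$ satisfies
each linked edge with probability at least $1/L^2$. Hence at most
$\delta N$ items belong to linked edges.
\item Every other item of $\bigcup_uC_u$ belongs to an unlinked edge
$uv$, and has its signature at $u$ in $\tee_u$ or its signature at $v$ in
$\tee_v$. These two events depend on disjoint sets of satisfying pairs,
so they are independent. Their union has probability at most
$1-(1/2-2\delta)^2\le3/4+2\delta$.
\end{itemize}
Thus $\sizeof{\bigcup_uC_u}\le(3/4+7\delta)N$, and the cost is at least
$(5/4-7\delta)QN$. For small $\delta$, the ratio between the two cases
exceeds $5/4-\eps$.
\end{proof}

In particular, cluster deletion is hard to approximate within $5/4-\eps$
on graphs of bounded degree. We do not know whether $5/4$ is the right
constant for either problem.

\section{A Matching Algorithm}\label{sec:alg}
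It remains to show that Corollary~\ref{cor:cc} is tight for a fixed hard
bound $k=K+1\ge2$. We use the cluster LP of~\cite{clusterLP}, restricted
to small sets as in~\cite{Ma}. It has a variable $z_S\ge0$ for each
vertex set $S$ with $1\le\sizeof S\le k$, and a constraint
$\sum_{S\ni v}z_S=1$ for each vertex $v$. Writing
$x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S$, it minimizes
\[ \sum_e\bigl(w^+_ex_e+w^-_e(1-x_e)\bigr). \]
This is a relaxation with $n^{O(k)}$ variables. The second branch of
Algorithm~\ref{alg} is the rounding of Kleinberg and Tardos~\cite{KT},
used in \cite{GLLMW,clusterLP,Ma}, and by itself it gives ratio $2$. The
first branch shows that $K_0$ in Corollary~\ref{cor:cc} must grow as
$\eps\to0$.

\begin{algorithm}[ht]
\caption{Rounding an optimal solution $z$, with $\alpha=1/(2k)$.}
\label{alg}
\begin{algorithmic}
\STATE Toss a coin that shows heads with probability $\alpha^2$.
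\IF{it shows heads}
\STATE Output the components of the graph with edge set
$\{e:x_e\le\alpha\}$.
\ELSE
\WHILE{some vertex is unclustered}
\STATE Draw $S$ with probability proportional to $z_S$.
\STATE Output the unclustered vertices of $S$, if any, as a cluster.
\ENDWHILE
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For arbitrary nonnegative weights, Algorithm~\ref{alg} outputs clusters
of size at most $k$, and its expected cost is at most $2-1/(2k^2)$ times
the optimum.
\end{theorem}
\begin{proof}
Consider a rooted tree with at most $k$ edges, each satisfying
$x_e\le\alpha$. A set that contains the root but not the whole tree
contains the parent but not the child of some edge $e$, and for a given
$e$ such sets have total weight $x_e$. Hence the sets that contain the
whole tree have weight at least $1-k\alpha=1/2$. In particular, the tree
cannot have $k+1$ vertices. So the first branch outputs clusters of size
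at most $k$, and every edge inside one of them has $1-x_e\ge1/2$.

In the second branch, the fate of $e$ is decided by the first sampled set
that meets it. Its endpoints are therefore separated with probability
$2x_e/(1+x_e)$, and they stay together with probability at most $1-x_e$.

Overall, the endpoints of $e$ stay together with probability at most
$(1+\alpha^2)(1-x_e)$. If $x_e\le\alpha$, they are separated with
probability at most $(2-2\alpha^2)x_e$. If $x_e>\alpha$, they are
separated with probability at most
\[ \frac{2x_e}{1+\alpha}+\alpha^2
 \le\Bigl(\frac2{1+\alpha}+\alpha\Bigr)x_e\le(2-2\alpha^2)x_e , \]
where we used $\alpha\le1/4$. Since
$1+\alpha^2\le2-2\alpha^2=2-1/(2k^2)$, summing over the edges proves the
theorem.
\end{proof}

\end{document}
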